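# On the Size of Weak Lyapunov Functions of Nonstrict Convex Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eising and Camlibel showed that, under a domain condition and a minimax inequality, restriction and convex conjugation turn a strong Lyapunov function for the dual of a closed convex process into a weak Lyapunov function for the process. This paper bounds the cost of dropping the minimax inequality. We construct planar processes $H_\varepsilon$ that satisfy the domain condition and whose duals share a quadratic strong Lyapunov function. Their smallest weak Lyapunov functions have semidefinite representations of size $\Theta(\log(1/\varepsilon))$. For suitable $\varepsilon$, this is exponential in the size of a second-order cone description of $H_\varepsilon$ with bounded integer coefficients. For polyhedral processes with integer data, we show that a strong Lyapunov function for the dual implies the existence of a weak Lyapunov function of size polynomial in the bit length. Both bounds allow real coefficients in the Lyapunov function.

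## I. Introduction

The subject of this paper is the complexity of Lyapunov functions for the difference inclusion
$$x_{k+1}\in H(x_k),\tag{1}$$
where the graph of $H:\mathbb R^n\rightrightarrows\mathbb R^n$ is a convex cone. Such a map is called a convex process. Linear systems with conic input and state constraints are the main example, and for them a weak Lyapunov function is a control Lyapunov function.

For strict processes, which have no state constraints, Smirnov [3] constructed Lyapunov functions from generalized eigenvectors. Goebel [4] showed that conjugation takes weak Lyapunov functions for a strict $H$ to strong ones for its dual $H^+$. Eising and Camlibel [1] extended this to nonstrict processes under a domain condition, and later gave spectral tests for stabilizability [2]. A second theorem in [1] goes from strong to weak Lyapunov functions, but it also requires a minimax inequality. Its conclusion is attractive because the weak Lyapunov function is about as simple as the strong one.

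We ask how much of that conclusion survives without the minimax inequality. We measure a function by the size of its smallest semidefinite representation, with auxiliary variables and real coefficients allowed. This covers, for example, the value functions of linear-quadratic model predictive control. There are two results.

First, we give a planar family $H_\varepsilon$ that satisfies the domain conditions of both duality theorems of [1], with one quadratic strong Lyapunov function for all the duals. Every weak Lyapunov function has size $\Omega(\log(1/\varepsilon))$, which is attained, and its level curves have degree $\Omega(\varepsilon^{-1/5})$. Thus no fixed semialgebraic formula can replace conjugation. The size can also be exponential in that of a second-order cone description of the process with bounded integer coefficients.

Second, we show that the size cannot be exponential for polyhedral processes with integer data of bit length $L$. If the dual has a strong Lyapunov function, then the process has a weak one of size $L^{O(1)}$. For this class the worst-case size therefore lies between linear and polynomial in $L$, although the degree can be exponential.

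The closest lower bounds known to us concern other systems. Ahmadi and Jungers [5] showed that degrees and numbers of pieces are unbounded for switched linear systems, and [6] gives exponential degree bounds for polynomial vector fields. We know of no earlier bounds on semidefinite size for convex processes.

Several of our tools have precedents. The example is a system with nonnegative input, as in [7], whose eigenvalues are nearly real. The passage from degree to size follows [8]. Dyadic semidefinite representations appear in [9], [10], and exact representations of convex hulls of monomial curves with small blocks in [11]. Expanding predicted trajectories in decaying exponentials is familiar from predictive control [12].

Sections II and III contain preliminaries on convex processes and semidefinite representations. Section IV proves the lower bound, Section V proves the upper bound, and Section VI concludes.

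## II. Convex processes

A convex process is *closed* or *polyhedral* if its graph $\operatorname{gr}H$ is, and *strict* if all its values are nonempty. A *trajectory* is an infinite sequence satisfying (1). The *feasible set* $\mathcal F(H)$ consists of the initial states of trajectories. A set $\mathcal S$ is *weakly invariant* if $H(x)\cap\mathcal S\ne\varnothing$ for all $x\in\mathcal S$. The *dual* process is defined by
$$p\in H^+(q)\iff\langle p,x\rangle\le\langle q,y\rangle\quad\forall (x,y)\in\operatorname{gr}H.$$
We write $\mathcal C^-$ for the negative polar cone of $\mathcal C$ and $V^\star$ for the convex conjugate of $V$. The function $V|_{\mathcal C}$ equals $V$ on $\mathcal C$ and $+\infty$ elsewhere. Vector inequalities are entrywise.

**Definition 1** ([1]). Let $V:\mathbb R^n\to[0,\infty]$ be closed, convex and positively homogeneous of degree 2, with $\alpha\|x\|^2\le V(x)\le\beta\|x\|^2$ on $\mathcal F(H)$ for some $0<\alpha\le\beta<\infty$. It is a *weak Lyapunov function* for $H$ if there is $\gamma\in(0,1)$ such that, for each $x\in\mathcal F(H)$, we have $V(y)\le\gamma V(x)$ for some $y\in\mathcal F(H)\cap H(x)$. It is a *strong Lyapunov function* if this holds for all such $y$.

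Let $H$ be closed. Theorem 11 of [1] states that if
$$\mathcal F(H)^-\cap\operatorname{cl}\mathcal F(H^+)=\{0\}\tag{2}$$
and $V$ is a weak Lyapunov function for $H$, then $(V|_{\mathcal F(H)})^\star$ is a strong one for $H^+$. Theorem 12 of [1], applied to the pair $H^+,H$, assumes
$$\mathcal F(H^+)^-\cap\operatorname{cl}\mathcal F(H)=\{0\}\tag{3}$$
and, for all $x\in\mathcal F(H)$ and $q\in\mathcal F(H^+)$,
$$\inf_{y\in\mathcal F(H)\cap H(x)}\langle q,y\rangle\le\sup_{p\in\mathcal F(H^+)\cap H^+(q)}\langle p,x\rangle.\tag{4}$$
It concludes that a strong Lyapunov function $W$ for $H^+$ yields the weak Lyapunov function $(W|_{\mathcal F(H^+)})^\star$ for $H$.

## III. Semidefinite representations

**Definition 2.** A set has *size* at most $s$ if it is a projection of the solution set of linear equations and linear matrix inequalities (LMIs), with real coefficients, whose matrices have at most $s$ entries in total. The size of a function is that of its epigraph. The *degree* of a planar set is the least degree of a nonzero polynomial vanishing on its boundary. Either quantity may be infinite.

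By a *measure* we mean a compactly supported measure on $[0,\infty)$ with values in the positive semidefinite matrices of some order. We write $\hat\Omega(k)=\int\nu^k\,d\Omega(\nu)$ for real $k\ge0$, with $0^0=1$. We use the following known facts.

- **(A)** If a subset of $\mathbb R^{a+b}$ is described by the signs of $N$ polynomials of degree at most $d\ge2$, then its projection to $\mathbb R^b$ is described by $(Nd)^{O(ab)}$ polynomials of degree $d^{O(a)}$. Integer coefficients of bit length $\tau$ lead to integer coefficients of bit length $\tau d^{O(ab)}$ [13, Theorem 14.16].
- **(B)** The moment sequences $(\hat\Omega(0),\dots,\hat\Omega(d))$ of measures of order $m$ on a given compact interval are characterized by two block Hankel LMIs of order $O(md)$ [14].
- **(C)** If $T\ge2$ is a power of two and $k\in\{0,\dots,T\}$, the constraint $w\le z^{1-k/T}t^{k/T}$ with $z,t\ge0$ has size $O(\log T)$. One bisects $[0,T]$ until $k$ is reached, using one geometric mean per step [9].
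- **(D)** A polynomial of degree at most $d\ge1$ satisfies Markov's inequality $\max|p'|\le2d^2\max|p|$ on $[0,1]$ [15]. Hence $\max|p|\le4d^2\int_0^1|p|$. Also, $\max|p|$ is at most twice the maximum over the grid of mesh $1/(2d^2)$.

For moments of very high order, (B) is too expensive. The next lemma is an approximate substitute, needed only in Section V.

**Lemma 3.** *Let $R$ be a power of two, $K\ge2$, $\mathcal T\subseteq[0,K]\cap R^{-1}\mathbb Z$, $\Lambda>0$ and $0<\eta<1/2$. There is a power of two $T\ge K$, depending only on $R,K,\eta$ and with $\log T=O(\log(RK/\eta))$, such that the following holds. For each order $m$ there is a closed convex cone $\mathcal M$ of tuples $((Y_k)_{k\in\mathcal T},z,t)$ satisfying*
$$z,t\ge0,\qquad Y_k\succeq0,\qquad\operatorname{tr}Y_k\le z^{1-k/T}t^{k/T}.\tag{5}$$
*Its size is polynomial in $|\mathcal T|$, $m$ and $\log(RK/\eta)$. For $z>0$ and $0<\lambda\le\Lambda$:*

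*(a) If $\Omega$ is a measure on $[0,\lambda]$ with $\operatorname{tr}\hat\Omega(0)\le z$, then $((\hat\Omega(k)),z,z\lambda^T)\in\mathcal M$.*

*(b) If $((Y_k),z,z\lambda^T)\in\mathcal M$, then some measure $\Omega$ on $[0,\lambda]$ satisfies $\|Y_k-\hat\Omega(k)\|\le\eta z\lambda^k$ in the trace norm for all $k\in\mathcal T$.*

**Proof.** After the substitution $\nu\mapsto\nu^{1/R}$ we may assume $R=1$. Take an integer $D=O(\log(K/\eta))$ such that $(10h+4)2^{-D}\le\eta$, where $h=D+\lceil\log_2K\rceil$.

*A cutoff.* Let $r=4D$. Obtain $\chi$ by convolving the characteristic function of $[1/4,\infty)$ with $r+1$ copies of the uniform density on $[0,1/(4r+4)]$. Then $\chi$ is nondecreasing, vanishes on $[0,1/4]$, equals 1 on $[1/2,\infty)$, and satisfies $|\chi^{(j)}|\le(40D)^j$ for $j\le r$. For $0\le\alpha\le2D$, the function $f(w)=w^\alpha\chi(w)$ therefore satisfies $|f^{(r)}|\le4^D(56D)^r$ on $[0,2]$.

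By Jackson's theorem [15], polynomials of degree $e\ge2r$ approximate $f$ on $[0,2]$ within $(\pi/e)^r\max|f^{(r)}|$. With $e=400D$ we obtain a polynomial $P_\alpha$ with error at most $2^{-D}$. For $w\ge2$, Chebyshev's growth bound gives $|P_\alpha(w)|\le2\cdot4^D(2w)^e$. Hence, with $d=2e+3D+2$,
$$|w^\alpha\chi(w)-P_\alpha(w)|\le2^{-D}(1+w^d)\qquad(w\ge0,\ 0\le\alpha\le2D).\tag{6}$$
We also have
$$w^\alpha(1-\chi(w))\le2^{-D}\qquad(w\ge0,\ \alpha\ge D).\tag{7}$$

*The cone.* The *run* with base $b$ and level $i$ is the constraint that some measure $\Theta$ on $[0,\Lambda]$ satisfies $Y_{b+j2^i}=\hat\Theta(j2^i)$ for $0\le j\le3d$. By (B), applied in the variable $\nu^{2^i}$, a run has size $O(m^2d^2)$.

We impose the runs with base 0 and levels $0,\dots,h$. For $k\in\mathcal T$, let $l\ge0$ be least with $k\le2D2^l$, and put $c_i=2^i(\lfloor k/2^i\rfloor-D)\ge0$ for $1\le i\le l$. For each $0\le i<l$ we also impose the run with base $c_{i+1}$ and level $i$. Let $T$ be the least power of two exceeding $K+3d2^h$, and impose (5) for every index that occurs.

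Projecting onto the indices in $\mathcal T$ gives $\mathcal M$. It is closed because (5) bounds the eliminated matrices. Part (a) follows by taking $d\Theta=\nu^b\,d\Omega$ in each run.

*Gluing the measures.* For (b), rescale so that $z=\lambda=1$. Then every $Y_j$ has trace at most 1. Let $\Omega_i$ represent the run with base 0 and level $i$. Put $w_i=\nu^{2^i}$, $\chi_0=1$, and $\chi_i=\chi(w_i)$ for $i\ge1$. Define the measure
$$\tilde\Omega=\sum_{i=0}^{h-1}(\chi_i-\chi_{i+1})\Omega_i+\chi_h\Omega_h .$$
For $k\in\mathcal T$ and its level $l$,
$$\tilde\Omega-\Omega_l=\sum_{i=1}^{l}(1-\chi_i)(\Omega_{i-1}-\Omega_i)+\sum_{i=l+1}^{h}\chi_i(\Omega_i-\Omega_{i-1}).$$
Integrate $\nu^k=w_i^{k/2^i}$. Estimate (7) applies to the first sum. Estimate (6) applies to the second, since $\Omega_{i-1}$ and $\Omega_i$ agree on polynomials in $w_i$ of degree at most $d$. Thus the $k$th moments of $\tilde\Omega$ and $\Omega_l$ differ by at most $4h2^{-D}$.

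All terms of $\tilde\Omega$ except $\chi_h\Omega_h$ are supported on $[0,1]$. Moving the mass of that term to $\nu=1$ gives the desired $\Omega$. With $\alpha=k/2^h\le2^{-D}$ we have $\chi(w)|w^\alpha-1|\le2\alpha(1+w)$, so the $k$th moment changes by at most $4\cdot2^{-D}$.

*Comparing with $Y_k$.* If $l=0$, then $Y_k=\hat\Omega_0(k)$. Otherwise, for $i<l$ let $\Theta_i$ represent the run with base $b_i=c_{i+1}$ and level $i$. Put $\Theta_l=\Omega_l$ and $b_l=0$. The matrices $A_i=\hat\Theta_i(k-b_i)$ satisfy $A_0=Y_k$ and $A_l=\hat\Omega_l(k)$.

For $1\le i\le l$, the number $(c_i-b_i)/2^i$ is an integer in $[0,D+1]$. Hence the indices $c_i+j2^i$, $0\le j\le d$, belong to the runs of both $\Theta_{i-1}$ and $\Theta_i$. Write $\nu^k=\nu^{c_i}w_i^\alpha$ with $D\le\alpha<D+1$. By (6) and (7), replacing $w_i^\alpha$ by $P_\alpha(w_i)$ changes each of $A_{i-1}$ and $A_i$ by at most $3\cdot2^{-D}$, and it makes them equal. Therefore $\|A_0-A_l\|\le6h2^{-D}$. Adding the three errors proves (b). ∎

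## IV. The lower bound

For $0<\varepsilon\le1/16$, define
$$H_\varepsilon(x)=\{y\in\mathbb R^2\mid y_1=x_2,\ \ y_2\ge0,\ \ y_2\ge4x_2-(4+\varepsilon)x_1\}$$
if $x\ge0$, and let $H_\varepsilon(x)$ be empty otherwise. We first check that these processes fit the setting of [1].

**Lemma 4.** *The process $H_\varepsilon$ has a weak Lyapunov function of size $O(\log(1/\varepsilon))$. Moreover, $\mathcal F(H_\varepsilon)=\mathcal F(H_\varepsilon^+)=\mathbb R^2_+$, so (2) and (3) hold. The function $W(q)=4q_1^2+q_2^2$ is a strong Lyapunov function for $H_\varepsilon^+$.*

**Proof.** Clearly $\mathcal F(H_\varepsilon)=\mathbb R^2_+$. Let $T$ be the least power of two with $T\ge100/\varepsilon$. On $\mathbb R_+^2\setminus\{0\}$ put
$$\sigma(x)=\frac{x_2}{x_1+x_2},\qquad U(x)=(x_1+x_2)\big(1+(4\sigma(x))^T\big).$$
Set $U(0)=0$ and $U=\infty$ outside $\mathbb R^2_+$. Then $U$ is closed and sublinear, and has size $O(\log T)$ by (C).

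Let $y\in H_\varepsilon(x)$ have the least possible $y_2$. If $x_2\le x_1$, then $y=(x_2,0)$ and $U(y)\le U(x)/2$. Otherwise, put $u=x_1/x_2$. Either $\sigma(y)=0$ or
$$1-\frac{\sigma(y)}{\sigma(x)}=\frac{(1-2u)^2+\varepsilon u^2}{1+y_2/y_1}\ge\frac{\varepsilon}{25}.$$
Since $4\sigma(x)>2$ and $y_1+y_2\le5x_2$, we get $U(y)\le5(2^{-T}+e^{-4})U(x)\le U(x)/2$. So $U^2$ is a weak Lyapunov function. This feedback also brings every feasible state to zero within some fixed number $N$ of steps: $\sigma$ shrinks geometrically until it is at most $1/2$, and two more steps suffice.

Testing $p\in H_\varepsilon^+(q)$ against the points $(1,0,0,0)$, $(0,0,0,1)$, $(1,1,1,0)$ and $(0,1,1,4)$ of $\operatorname{gr}H_\varepsilon$ gives
$$p_1\le0,\qquad q_2\ge0,\qquad p_1+p_2\le q_1,\qquad p_2\le q_1+4q_2.\tag{8}$$
If $q\ge0$, then $0\in H_\varepsilon^+(q)$, so $q$ is feasible.

Conversely, let $(q^k)$ be a dual trajectory. Every $x^0\ge0$ starts a trajectory with $x^N=0$, and so $\langle q^{k+N},x^0\rangle\le\langle q^k,x^N\rangle=0$. Thus $q^k\le0$ for $k\ge N$. The second and fourth inequalities in (8) then give $q^k=0$ for $k\ge N$. By the second and third, $p\ge0$ implies $q\ge0$. Backward induction gives $q^0\ge0$.

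Finally, for $p,q\ge0$, (8) gives $p_1=0$ and $p_2\le q_1$. Hence $W(p)\le W(q)/4$. ∎

The lower bound uses only weak invariance. It therefore also applies to Lyapunov functions with bounded sublevel sets that are not convex or not homogeneous.

**Theorem 5.** *There is $c>0$ such that the following holds for $0<\varepsilon\le1/16$. Let $\mathcal S\subseteq\mathbb R^2$. Suppose that $\mathcal S\cap\mathbb R^2_+$ is bounded, is weakly invariant under $H_\varepsilon$, and is a neighborhood of 0 in $\mathbb R^2_+$. Then $\mathcal S$ has degree at least $c\,\varepsilon^{-1/5}$ and size at least $c\log(1/\varepsilon)$.*

*In particular, the least size of a weak Lyapunov function for $H_\varepsilon$ is $\Theta(\log(1/\varepsilon))$.*

**Proof.** We first locate many boundary points. Define the positive, finite, nonincreasing function
$$\varphi(r)=\sup\{x_1\mid x\in\mathcal S\cap\mathbb R_+^2,\ x_2\ge rx_1\}.$$
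Let $2\le r\le2+\sqrt\varepsilon$. If $x_2\ge rx_1>0$ and $y\in H_\varepsilon(x)$, then $y_1\ge2x_1$ and
$$\frac{y_2}{y_1}\ge4-\frac{4+\varepsilon}{r}=r-\frac{(r-2)^2+\varepsilon}{r}\ge r-\varepsilon.$$
Weak invariance gives $\varphi(r-\varepsilon)\ge2\varphi(r)$.

Let $N=\lfloor1/(2\sqrt\varepsilon)\rfloor$. For $0\le j<N$ put $r_j=2+2j\varepsilon$ and $t_j=\varphi(r_j)$. Since $\varphi(r_j+\varepsilon)\le t_j/2$, a maximizing sequence for $\varphi(r_j)$ has a limit point $(t_j,t_j\rho_j)$ with $\rho_j\in[r_j,r_j+\varepsilon]$. This is a boundary point of $\mathcal S$, because its larger multiples lie outside $\mathcal S$. We have $t_{j+1}\le t_j/2$. The numbers $\theta_j=(\rho_j-2)/(2N\varepsilon)$ lie in $[0,1]$ and are at least $1/(2N)$ apart.

Now let a nonzero polynomial $P$ of degree $d$ vanish on the boundary of $\mathcal S$. Write
$$P\big(t,\,t(2+2N\varepsilon\theta)\big)=\sum_{i=0}^dp_i(\theta)t^i,\qquad a_i=\max_{[0,1]}|p_i|,$$
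where $\deg p_i\le d$. Put $Q=(d+1)(2N)^d$. By Lagrange interpolation, for each $i$ at most $d$ indices $j$ satisfy $|p_i(\theta_j)|<a_i/Q$. Discard all these indices, at most $d(d+1)$ in total.

The convex piecewise linear function $\tau\mapsto\max_{a_i>0}(\log_2a_i+i\tau)$ has at most $d$ breakpoints. Suppose that, for a remaining index $j$, the number $\log_2t_j$ is farther than $\log_2(dQ)$ from every breakpoint. Then one term $a_it_j^i$ exceeds each of the others by a factor greater than $dQ$. This contradicts $\sum_ip_i(\theta_j)t_j^i=0$. As the numbers $\log_2t_j$ are at least 1 apart, we conclude that
$$N\le d(d+1)+d\big(2\log_2(dQ)+1\big)=O(d^2\log N).$$
This proves the degree bound.

Suppose that $\mathcal S$ has size $s$. Then $s\ge1$, since $\mathcal S$ is not affine. Equate each LMI matrix to $YY^\top$ for a new square matrix $Y$. Eliminate the original auxiliary variables by linear algebra, and add the squares of the remaining equations. This exhibits $\mathcal S$ as the projection of the zero set of one polynomial of degree at most 4 in $s+2$ variables.

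By (A), $\mathcal S$ is described by $2^{O(s)}$ polynomials of degree $2^{O(s)}$. The product of the nonzero ones vanishes on its boundary. So $\mathcal S$ has degree $2^{O(s)}$, and the size bound follows. For the last claim, take $\mathcal S=\{V\le1\}$ and use Lemma 4. ∎

**Corollary 6.**

*(a) No semialgebraic family of functions, indexed by $\varepsilon\in(0,1/16]$, provides a weak Lyapunov function for each $H_\varepsilon$.*

*(b) For $\varepsilon=2^{-L}$, $L\ge4$, the graph of $H_\varepsilon$ is given by integer inequalities of bit length $O(L)$. Every weak Lyapunov function has size $\Omega(L)$, and its unit sublevel set has degree $2^{\Omega(L)}$.*

*(c) For $\varepsilon=2^{-2^k}$, $k\ge2$, the graph is represented by $O(k)$ LMIs of order at most 2, with integer coefficients of modulus at most 4. Every weak Lyapunov function has size $\Omega(2^k)$.*

**Proof.** The unit sublevel sets in a semialgebraic family have bounded degree, which gives (a). Part (b) is immediate. For (c), the constraints
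$$u_1\ge2u_0,\qquad\begin{bmatrix}u_0&u_i\\u_i&u_{i+1}\end{bmatrix}\succeq0\quad(1\le i\le k),\qquad u_{k+1}\le x_1$$
are solvable exactly when $0\le u_0\le\varepsilon x_1$. Use them together with $y_2\ge4x_2-4x_1-u_0$. ∎

## V. The upper bound

The function in Lemma 4 charges a high power of the current growth ratio. We now extend this idea. A state will be given a plan for its future that is a mixture of exponentials, and we charge a high power of the largest rate in the plan. At each step, slack in the constraints is used to lower all rates slightly. We begin with processes that have such slack.

**Lemma 7.** *Let $\operatorname{gr}J=\{(x,y)\mid Ax+By\ge0\}$ with $A,B\in[-1,1]^{m\times n}$. Let $0<\varepsilon\le1/2$ and $1\le\Lambda\le1/\varepsilon$. Suppose that for each $\lambda\in[1,\Lambda]$ there is $v_\lambda$ with*
$$\|v_\lambda\|_1\le1,\qquad(A+\lambda B)v_\lambda\ge3\varepsilon\mathbf 1.$$
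*Then there is a closed sublinear $g:\mathbb R^n\to[0,\infty]$, of size polynomial in $m$, $n$ and $\log(1/\varepsilon)$, with $g\ge\|\cdot\|_1$ and $g(v_\Lambda)<\infty$. Whenever $g(x)<\infty$, some $y\in J(x)$ satisfies $g(y)\le(1-\varepsilon/4)g(x)$.*

**Proof.** Put $\lambda_0=1-\varepsilon$ and $\delta=\varepsilon^4/60$. Set $v_\lambda=v_1$ for $\lambda_0\le\lambda<1$. Then $(A+\lambda B)v_\lambda\ge2\varepsilon\mathbf 1$ on all of $[\lambda_0,\Lambda]$.

*Step 1: Plans.* For a vector $\omega=(\omega^+,\omega^-)$ of $2n$ scalar measures, define
$$x_\omega(k)=\hat\omega^+(k)-\hat\omega^-(k),\qquad z_\omega(k)=\mathbf 1^\top\hat\omega(k),$$
$$S_\omega(k)=Ax_\omega(k)+Bx_\omega(k+1)-\varepsilon z_\omega(k)\mathbf 1.$$
For $\lambda\in[\lambda_0,\Lambda]$, call $\omega$ a *$\lambda$-plan* if it is supported on $[0,\lambda]$ and $S_\omega(k)\ge0$ for all real $k\ge0$. Its *start* is $x_\omega(0)$ and its *mass* is $z_\omega(0)$. Point masses at $\lambda$ give an *elementary* $\lambda$-plan with start $v_\lambda$, mass 1 and $S_\omega(k)\ge\varepsilon\lambda^k\mathbf 1$.

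*Step 2: A small cone.* Let $K$ be the least power of two with $K\ge\delta^{-2}$. Choose a power of two $D=O(\log(n/\varepsilon))$ such that $\eta=3^{-D}$ satisfies $Cn\Lambda D^2\eta\le\delta$, where $C$ is a sufficiently large absolute constant.

Cover $[1,K]$ by the *windows* $k=2^l(1+\theta)$, $\theta\in[0,1]$, for $0\le l<\log_2K$. The *nodes* of a window are its points with $\theta\in R^{-1}\mathbb Z$, where $R=8D^2$. For $u\in[0,1]$, the function $\theta\mapsto u^k$ is analytic and bounded by 1 on the disc $|\theta-1/2|<3/2$. Cauchy's estimates show that its Taylor polynomial $p_u$ of degree $D$ at $1/2$ satisfies
$$|u^k-p_u(\theta)|\le\eta\qquad(0\le\theta\le1).\tag{9}$$

By the Markov–Lukács theorem [16, Theorem 1.21.1], the polynomials of degree at most $D$ that are nonnegative on $[0,1]$ are those of the form $\operatorname{tr}(G(\theta)Z)$ with $Z\succeq0$. Here $G=\operatorname{diag}(aa^\top,\theta(1-\theta)bb^\top)$, and $a,b$ list bases of the polynomials of degree at most $D/2$ and $D/2-1$. Choose the bases so that $\int_0^1G=I$. Then $0\preceq G(\theta)\preceq4D^2I$ by (D).

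Let $\mathcal T$ consist of 0, 1 and the numbers $k,k+1$ for all nodes $k$. Lemma 3 gives $T\ge K$ and cones $\mathcal M$ for orders 1 and $D+1$. Let $\mathcal C$ consist of the triples $(x,z,t)$ with $z\ge0$ and $\lambda_0^Tz\le t\le\Lambda^Tz$ for which there exist:

- vectors $(w_k)_{k\in\mathcal T}$ in $\mathbb R^{2n}$, each of whose component sequences lies in $\mathcal M$ together with $(z,t)$;
- for each row $i$ and window $l$, matrices $(Z^{il}_k)_{k\in\mathcal T}$ that lie in $\mathcal M$ together with $(z,t)$.

Write $x[k],z[k],S[k]$ for the expressions of Step 1 with $w$ in place of $\hat\omega$. We require $x[0]=x$, $z[0]=z$, $S[0]\ge0$ and, at each node of each window,
$$\big|S_i[k]-4\Lambda\operatorname{tr}(G(\theta)Z_k^{il})\big|\le6\Lambda\eta\,z^{1-k/T}t^{k/T}.\tag{10}$$
The cone $\mathcal C$ is convex, is closed by (5), and has polynomial size. On it, $\|x\|_1\le z$.

*Step 3: Plans give points of $\mathcal C$.* We claim that a $\lambda$-plan with start $x$ and mass $z>0$ gives $(x,z,z\lambda^T)\in\mathcal C$. Take $w_k=\hat\omega(k)$. The nonnegative function $\lambda^{-k}S_{\omega,i}(k)$ is the integral of $u^k$ against a signed measure on $[0,1]$ of total variation at most $3\Lambda z$.

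Apply (9) and add the constant $3\Lambda\eta z$. On each window, this gives a polynomial $p$ of degree at most $D$ that approximates the function within $6\Lambda\eta z$ and satisfies $0\le p\le4\Lambda z$. Write $p=4\Lambda\operatorname{tr}(GZ)$ with $Z\succeq0$. Integration gives $\operatorname{tr}Z\le z$. Now $Z_k^{il}=\lambda^kZ$ satisfies (10), and Lemma 3(a) proves the claim.

*Step 4: Points of $\mathcal C$ give approximate plans.* Let $(x,1,\lambda^T)\in\mathcal C$. Lemma 3(b) gives measures $\omega$ and $\Omega^{il}$ on $[0,\lambda]$. By the choice of $\eta$,
$$\|x-x_\omega(0)\|_1\le\delta,\qquad|z_\omega(0)-1|\le\delta,\qquad S_\omega(0)\ge-\delta\mathbf 1.\tag{11}$$
On window $l$, consider
$$e(\theta)=\lambda^{-k}\Big(S_{\omega,i}(k)-4\Lambda\operatorname{tr}\big(G(\theta)\hat\Omega^{il}(k)\big)\Big).$$
At the nodes, $|e|=O(n\Lambda D^2\eta)$ by (10). By (9), $e$ is within $O(\Lambda D^2\eta)$ of a polynomial of degree at most $2D$. Fact (D) therefore gives $|e|\le\delta$ on the whole window.

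The trace is nonnegative, so $S_\omega(k)\ge-\delta\lambda^k\mathbf 1$ on $[1,K]$. For $k\ge K$ we use $S_\omega(k)\ge-6\Lambda\lambda^k\mathbf 1$ and $(1+\delta)^K\ge2^{1/\delta}\ge6\Lambda/\delta$. Altogether,
$$S_\omega(k)\ge-\delta\big((1+\delta)\lambda\big)^k\mathbf 1\qquad(k\ge1).\tag{12}$$

*Step 5: Lowering the rates.* Let $\omega'$ be the image of $\nu\,d\omega(\nu)$ under $\nu\mapsto(1-2\delta)\nu$, and put $\lambda'=\max\{\lambda_0,(1-\delta)\lambda\}$. For $k\ge0$, (11) and (12) give
$$S_{\omega'}(k)=(1-2\delta)^k\big(S_\omega(k+1)-2\delta Bx_\omega(k+2)\big)\ge-6\delta\Lambda^2(\lambda')^k\mathbf 1\ge-\frac{\varepsilon^2}{10}(\lambda')^k\mathbf 1.$$
Adding $\varepsilon/10$ times the elementary $\lambda'$-plan thus produces an exact $\lambda'$-plan. Its start and mass are
$$y=x_\omega(1)+\tfrac{\varepsilon}{10}v_{\lambda'},\qquad z'=z_\omega(1)+\tfrac{\varepsilon}{10}\le\lambda+\tfrac\varepsilon4.$$
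By (11), $Ax+By\ge(\varepsilon-3\delta-\varepsilon/10)\mathbf 1\ge0$, so $y\in J(x)$. By Step 3, $(y,z',z'(\lambda')^T)\in\mathcal C$.

*Step 6: The function.* With $\lambda_1=1-3\varepsilon/4$, define
$$g(x)=\min\{z+\lambda_1^{-T}t\mid(x,z,t)\in\mathcal C\}.$$
Only the decrease remains to be checked. For $x\neq0$ we may scale so that the minimizer is $(x,1,\lambda^T)$. Step 5 gives $g(y)\le z'\big(1+(\lambda'/\lambda_1)^T\big)$.

If $\lambda\le1-\varepsilon/2$, then $z'\le1-\varepsilon/4$ and $\lambda'\le\lambda$, which suffices. Otherwise $\lambda'=(1-\delta)\lambda\ge\lambda_1$. Since $T\ge\delta^{-2}$, we then have $g(y)\le4\Lambda(1-\delta)^Tg(x)\le g(x)/2$. ∎

The main upper bound needs neither (3) nor (4).

**Theorem 8.** *Let $\operatorname{gr}H=\{(x,y)\mid Ex+Fy\ge0\}$, where the integer matrices $E,F$ have total bit length $L$. If $H^+$ has a strong Lyapunov function, then $H$ has a weak Lyapunov function of size $L^{O(1)}$.*

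**Proof.** All trajectories of $H^+$ converge to zero. We call a quantity *moderate* if its magnitude is at most $2^{L^{O(1)}}$.

Let $\mathcal G$ be the span of $\operatorname{gr}H$. It is the common kernel of those rows of $Ex+Fy$ that vanish on $\operatorname{gr}H$. Collect the other rows in $\sigma(x,y)$. The relative interior of $\operatorname{gr}H$ is then $\mathcal G\cap\{\sigma>0\}$.

*Step 1: Eigenvectors with slack.* For $\lambda\ge1$, the map $(x,y)\mapsto y-\lambda x$ takes $\operatorname{gr}H$ onto $\mathbb R^n$. Otherwise, separation would give $q\ne0$ with $\lambda q\in H^+(q)$, and hence a dual trajectory not tending to zero. Linear maps commute with relative interiors [17, Theorem 6.6], so the system
$$(v,\lambda v)\in\mathcal G,\qquad\sigma(v,\lambda v)\ge\mathbf 1\tag{13}$$
is solvable for every $\lambda\ge1$.

*Step 2: Reaching one of them.* A solvable linear system has a basic solution given by Cramer's rule. There are finitely many such formulas, so one of them solves (13) for arbitrarily large $\lambda$. Clear its denominator and divide by $\lambda^N$, where $N=n+1$. This gives moderate integer vectors $c_1,\dots,c_N$ such that $v=\sum_jc_j\lambda^{-j}$ satisfies $(v,\lambda v)\in\mathcal G$ and $\sigma(v,\lambda v)>0$ for arbitrarily large $\lambda$.

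Put $c_j=0$ for all other $j$, so that $(v,\lambda v)=\sum_{j\ge0}(c_j,c_{j+1})\lambda^{-j}$. It follows that $(c_j,c_{j+1})\in\mathcal G$ for all $j$. Moreover, in each row, the sequence $\sigma(c_j,c_{j+1})$ has a first nonzero term, which is a positive integer. Define
$$\Lambda=2+\max_j\|\sigma(c_j,c_{j+1})\|_\infty,\qquad a_k=\sum_{j=0}^k\Lambda^{k-j}c_j.$$
Then $(a_k,a_{k+1})=\sum_{j=0}^k\Lambda^{k-j}(c_j,c_{j+1})$. In each row of $\sigma$, the first nonzero term dominates the later ones. Thus $(a_k)$ is a trajectory of $H$ with $a_0=0$, and $v_\Lambda:=a_N$ is a moderate solution of (13) for $\lambda=\Lambda$.

*Step 3: A uniform bound.* The kernel of the surjection $(x,y)\mapsto y-\lambda x$ on $\mathcal G$ depends continuously on $\lambda\ge1$. By compactness, there is a least finite $\beta^*$ such that (13) has a solution with $\|v\|_\infty\le\beta^*$ for each $\lambda\in[1,\Lambda]$.

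Solvability of (13) together with $\|v\|_\infty\le\beta$ is determined by the signs of the minors of the augmented matrix. These are integer polynomials in $(\lambda,\beta)$ of degree and bit length $L^{O(1)}$. Project the set of unsolvable pairs with $\lambda\in[1,\Lambda]$ to the $\beta$-axis. By (A), its endpoint $\beta^*$ is a root of a nonzero integer polynomial with moderate coefficients. Hence there are uniformly moderate solutions $v_\lambda$ for $\lambda\in[1,\Lambda]$.

*Step 4: The linear part.* Let $X$ be the feasible subspace of the linear process with graph $\mathcal G$. It consists of the states admitting $n$ steps of that process, so it has a rational basis of bit length $L^{O(1)}$. It contains $\mathcal F(H)$ and all $v_\lambda$. The case $X=\{0\}$ is trivial. Otherwise we use coordinates in this basis.

On $X\times X$, membership in $\mathcal G$ reads $y\in\Phi x+\mathcal U$, for a matrix $\Phi$ and a subspace $\mathcal U$. We claim that this linear system is stabilizable. Let $\lambda\in\mathbb C$ with $|\lambda|\ge1$. If a complex vector $q$ satisfies $q^\top y=\lambda q^\top x$ on $\mathcal G$, then the real and imaginary parts of $(\lambda^kq)$ are dual trajectories, so $q=0$.

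Hence every $w\in X$ equals $y-\lambda x$ for some $(x,y)$ in the complexification of $\mathcal G$. The space $X+\operatorname{span}\{\operatorname{Re}x,\operatorname{Im}x\}$ is then weakly invariant under the linear process, and so equals $X$. This verifies the Hautus test.

Using Heymann's lemma and Ackermann's formula to make the controllable part nilpotent, we may take $\Phi$ Schur stable and rational of bit length $L^{O(1)}$. The solution of $P-\Phi^\top P\Phi=I$ is moderate, since it solves a nonsingular rational linear system. Put $\|e\|_P=(e^\top Pe)^{1/2}$. There are $\rho\in(0,1)$ and $M\geq1$, with $(1-\rho)^{-1}$ and $M$ moderate, such that
$$\|\Phi e\|_P\le\rho\|e\|_P,\qquad\|\sigma(e,\Phi e)\|_\infty\le M\|e\|_P,\qquad\|e\|_P\le M\|e\|_\infty.$$

*Step 5: Applying Lemma 7.* Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Define a polyhedral process on $X\times\mathbb R$ by letting $(\xi',b')\in J(\xi,b)$ if
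$$\sigma(\xi,y)\ge Mb\mathbf 1,\qquad(b'-\rho b)\mathbf 1\ge\pm M(y-\xi'),$$
where $y=\Phi\xi+\Pi(\xi'-\Phi\xi)$. At $(\xi,b)=(v_\lambda,1/(2M))$ and $(\xi',b')=\lambda(\xi,b)$ we have $y=\xi'$, and every inequality has slack at least $(1-\rho)/(2M)$. After scaling, Lemma 7 applies with $1/\varepsilon$ moderate. It gives a function $g$ of size $L^{O(1)}$. Put
$$f(x)=\min\{g(\xi,b)\mid\|x-\xi\|_P\le b\}$$
on $X$, and $f=\infty$ elsewhere. This function is closed and sublinear. It dominates a positive multiple of the norm, and it is finite near $v_\Lambda$ in $X$.

Suppose that $f(x)<\infty$, with minimizer $(\xi,b)$. Let $(\xi',b')$ be the successor from Lemma 7, and put $e=x-\xi$ and $x'=y+\Phi e$. Then $(x,x')=(\xi,y)+(e,\Phi e)$ lies in $\mathcal G$ and satisfies $\sigma(x,x')\ge0$. Also $\|x'-\xi'\|_P\le b'$. Therefore $x'\in H(x)$ and $f(x')\le(1-\varepsilon/4)f(x)$. After multiplying $f$ by a constant, we may assume that
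$$\|x\|+f(x')\le f(x).\tag{14}$$

*Step 6: Covering the feasible set.* Define the closed sublinear function
$$U(x)=\min\Big\{\sum_{k=0}^{N-1}\|x_k\|+f(x_N)\ \Big|\ x_0=x,\ x_{k+1}\in H(x_k)\text{ for }k<N\Big\},$$
which has size $L^{O(1)}$. Let $\mathcal D$ be the polyhedral cone of states from which $H$ can reach $X$ in exactly $N$ steps. By (14), $\operatorname{dom}U\subseteq\mathcal F(H)\subseteq\mathcal D$.

Given an $N$-step trajectory ending in $X$, add a large multiple of $(a_k)$. This keeps the initial state and moves the final state into $\operatorname{dom}f$. Hence the three sets coincide.

The cone $\mathcal D$ is a finite union of simplicial cones, so sublinearity gives $\|x\|\le U(x)\le\kappa\|x\|$ on $\mathcal D$ for some $\kappa>1$. Shifting an optimal trajectory and using (14) gives
$$U(x_1)\le U(x)-\|x\|\le(1-1/\kappa)U(x).$$
Thus $U^2$ is a weak Lyapunov function of size $L^{O(1)}$. ∎

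**Remark 9.** By [1, Theorem 11], Theorem 8 applies to every polyhedral process with integer data that satisfies (2) and has some weak Lyapunov function.

The proof uses only that dual trajectories converge to zero. This also holds if every state in $\mathbb R^n$ can be steered asymptotically to zero, since $\langle q_k,x_0\rangle\le\langle q_0,x_k\rangle$. Hence every stabilizable rational linear system with inputs in a rational polyhedral cone, presented as in Theorem 8, has a control Lyapunov function of polynomial size.

## VI. Conclusions

Without the minimax inequality (4), no fixed semialgebraic formula reverses the duality of [1], even in the plane and under both domain conditions. For second-order cone descriptions with bounded integer coefficients, weak Lyapunov functions can require exponential size. For polyhedral processes with integer data whose duals have strong Lyapunov functions, the worst-case size lies between $\Omega(L)$ and $L^{O(1)}$, while the degree can be $2^{\Omega(L)}$.

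We have not determined the best exponent in the upper bound. The construction also uses very large real coefficients, such as $\Lambda^T$, so we do not claim that it gives a polynomial-time algorithm.

## References

[1] J. Eising and M. K. Camlibel, "On duality for Lyapunov functions of nonstrict convex processes," arXiv:2010.15568, 2020.

[2] J. Eising and M. K. Camlibel, "A geometric approach to convex processes: from reachability to stabilizability," arXiv:2106.05128, 2021.

[3] G. V. Smirnov, *Introduction to the Theory of Differential Inclusions*. American Mathematical Society, 2002.

[4] R. Goebel, "Lyapunov functions and duality for convex processes," *SIAM J. Control Optim.*, vol. 51, pp. 3332–3350, 2013.

[5] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[6] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

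[7] M. E. Evans and D. N. P. Murthy, "Controllability of discrete-time systems with positive controls," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[9] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

[10] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Sparse sum-of-squares certificates on finite abelian groups," arXiv:1503.01207, 2015.

[11] G. Averkov and C. Scheiderer, "Convex hulls of monomial curves, and a sparse positivstellensatz," arXiv:2303.03826, 2023.

[12] L. Wang, "Discrete model predictive controller design using Laguerre functions," *J. Process Control*, vol. 14, 2004.

[13] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[14] H. Dette and W. J. Studden, "Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$," *Linear Algebra Appl.*, vol. 345, 2002.

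[15] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
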